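\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\newcommand{\R}{\mathbf R}
\newcommand{\M}{\mathbf M}
\newcommand{\prob}{\mathbf P}
\newcommand{\Exp}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wone}{\mathrm W_1}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathscr F}
\newcommand{\Hol}{\textup{(H\"ol)}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{counterex}[equation]{Counter-example}

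\title{The transfer principle and asymptotic normality of inequality indexes at almost every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inequality index is a scale-invariant Borel functional of the distribution of $d$ resources that obeys the Pigou--Dalton transfer principle. Central limit theorems for such indexes are usually derived from an explicit formula or from convexity. We derive one from the transfer principle. It holds at almost every distribution, in the sense of an explicit, arbitrarily small random reweighting of a reference distribution $\rho$.

The first part (sections~\ref{s:def}--\ref{s:comp}) states the results and makes the transfer principle quantitative. Suppose that the index is H\"older in total variation, with an exponent above $1/2$, on sets of distributions with bounded moments, and that $\rho$ has these moments, including one of order above $2$. Let $d=1$ and let $\rho$ have at least three points in its support. After almost every reweighting and translation, the empirical index is asymptotically normal, its influence function is convex, and the bootstrap is consistent (theorem~\ref{t:one}). The same holds for $d\le3$, without translation, under a condition on the tails of $\rho$ which lognormal laws satisfy. For censored data with atoms at the corners of their range, no continuity of the index is needed (theorem~\ref{t:three}).

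The second part (sections~\ref{s:diff}--\ref{s:weak}) proves the required differentiability by means of a linear flow on an infinite torus, and applies it to samples. The exponent $1/2$ and the dimension $3$ are both thresholds. In particular, for each $d\ge4$, a single Wasserstein-Lipschitz index misses the rate $\sqrt n$ at every one of our reweightings of a nondegenerate lognormal law (theorem~\ref{t:four}).
\end{abstract}

\paragraph{Introduction.}
Melot \cite{Mel} shows that the Gini index $G$, the Hoover index $H$ and the Lorenz curve $L$ are continuous for the Wasserstein metric $\Wone$. He deduces that their empirical versions are consistent for any distribution with a finite nonzero mean. A user of these numbers also needs an error bar, and may prefer some other index. What inequality indexes have in common is an axiom: a transfer from a richer person to a poorer one must not increase them. We ask how much statistical theory follows from this axiom.

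The model is Lebesgue's theorem that a monotone function is differentiable almost everywhere. Two obstacles arise here. A sample is in general not comparable with its population for the Lorenz order. Moreover, its relative fluctuations, at the scale $n^{-1/2}$, are unbounded in the tails. Sections~\ref{s:comp} and~\ref{s:diff} deal with these in turn. The published results we use are stated in appendix~\ref{a:pre}, and earlier work is discussed in appendix~\ref{a:mot}.

Let $\M^d$ be the set of probability measures on $\R_+^d$ whose $d$ means $m_1,\dots,m_d$ are finite and nonzero. If $X\sim\mu\in\M^d$, then $\bar\mu$ is the law of $(X_i/m_i)_{i\le d}$. We write $\mu\cx\nu$ if $\int\varphi\dd\mu\le\int\varphi\dd\nu$ for every convex Lipschitz $\varphi:\R^d\to\R$. The measure with density $f$ with respect to $\rho$ is written $f\rho$. The empirical measure of $n$ independent draws from $\mu$ is $\hat\mu_n$, and that of $n$ independent draws from $\hat\mu_n$ is $\hat\mu_n^*$. The constant $C$ may change from line to line.

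\part{Inequality indexes and the transfer principle}

\section{Definitions and main results}\label{s:def}

\subsection{Inequality indexes}

\begin{definition}
An \emph{inequality index} is a $\Wone$-Borel map $I:\M^d\to\R$ such that $I(\mu)=I(\bar\mu)$, and $I(\mu)\le I(\nu)$ whenever $\mu\cx\nu$. We extend $I$ to finite measures by dividing them by their mass.
\end{definition}

For $d=1$, this says that $I$ respects the Lorenz order. For $d\ge2$, it is the transfer principle of \cite{Kol}.

\begin{definition}
The pair $(I,\rho)$ satisfies \Hol\ if there are $q>2$, $r\ge0$ and $\theta>1/2$ with the following properties. Put $w(x)=\sum_i(x_i^q+x_i^{-r})$, where $0^0=1$. Then $\int w\dd\rho<\infty$, and for every $K$ there is $C_K$ such that
\[ |I(\nu)-I(\nu')|\le C_K\,\TV(\nu,\nu')^\theta \]
for all $\nu,\nu'\in\M^d$ whose $w$-integrals are at most $K$ and whose means are at least $1/K$.
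\end{definition}

In words, as long as moments stay bounded, one person out of $n$ moves the index by $O(n^{-\theta})$, which is less than the sampling error we aim at. The condition gives no differentiability by itself.

\paragraph{Examples.}
If $|\varphi|^p\le Cw$ with $p>1$, H\"older's inequality gives $|\int\varphi\dd(\nu-\nu')|\le C\,\TV(\nu,\nu')^{1-1/p}$ on the sets above. Hence, when $\rho$ has the corresponding moments, \Hol\ holds for:
\begin{itemize}
\item every index which is a $\Wone$-Lipschitz function of $\bar\mu$, such as $G$, $H$ or $1-L(p)$, with any $q>2$;
\item every index which is a $\Wone$-H\"older function of $\bar\mu$ with exponent $a$, provided $a(1-1/q)>1/2$;
\item the generalized entropy indexes, including Theil's, with suitable $q$ and $r$;
\item every nondecreasing Lipschitz function of finitely many of these.
\end{itemize}

\begin{definition}
A distribution $\mu$ is a \emph{normal point} of $I$ if there is $u\in\mathrm L^2(\mu)$, equal $\mu$-a.e.\ to a convex function $\R^d\to\R\cup\{+\infty\}$, such that
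\[ I(\nu_n)=I(\mu)+\int u\dd(\nu_n-\mu)+o_\prob(n^{-1/2})
\qquad\text{for both }\nu_n=\hat\mu_n\text{ and }\nu_n=\hat\mu_n^*. \]
\end{definition}

At a normal point, $\sqrt n\,(I(\hat\mu_n)-I(\mu))$ converges in law to $\mathscr N(0,\operatorname{Var}_\mu u)$; the variance may be zero. By the bootstrap central limit theorem for means, the conditional law of $\sqrt n\,(I(\hat\mu_n^*)-I(\hat\mu_n))$ has the same limit in probability.

\subsection{Almost every distribution}

Fix $\rho\in\M^d$. Its half-space depth \cite{Tuk} is
\[ D(x)=\inf\{\rho(\Pi):\Pi\text{ a closed half-space containing }x\}. \]
This function is upper semicontinuous, and the sets $\{D>p\}$ are convex. For $k\ge0$, the $k$-th \emph{shell} is $S_k=\{2^{-k-1}<D\le2^{-k}\}$.

Enumerate the bounded open boxes of $\R^d$ with rational corners as $B_1,B_2,\dots$ We call \emph{simple} the finite linear combinations of the $\1_{B_j}$. They are dense in $\mathrm L^2(\rho)$.

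Fix any $\eps>0$ and any Borel function $f_0$ with $0<\inf f_0\le\sup f_0<\infty$. Let $\omega=((U_k)_{k\ge0},(V_j)_{j\ge1})$ consist of independent uniform variables on $[0,1)$, and set
\begin{equation}\label{e:f}
f_\omega=f_0+\eps\sum_{k\ge0}\frac{U_k}{k+1}\1_{S_k}+\eps\sum_{j\ge1}2^{-j}V_j\1_{B_j},
\qquad \mu_\omega=\frac{f_\omega\rho}{\int f_\omega\dd\rho}.
\end{equation}
The perturbation $f_\omega-f_0$ is bounded by $2\eps$, and it depends neither on $I$ nor on $f_0$. Asking for a property to hold almost surely for every $f_0$ is the idea behind prevalence \cite{HSY}.

For several resources we need a condition on $\rho$. Compact boxes below may have sides reduced to a point.

\begin{definition}\label{d:tame}
The distribution $\rho$ is \emph{tame} if the following two conditions hold.
\begin{enumerate}
\item[(i)] Some point $x_0$ of its support is interior to the convex hull of the support.
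\item[(ii)] It is carried by countably many disjoint Borel sets $A_j$ of positive mass, contained in compact boxes $R_j$, such that
\begin{equation}\label{e:sum}
\sum_j\rho(A_j)^{1/2}\,\delta_j^{-\alpha}<\infty\qquad\text{for every }\alpha\in(0,1/2).
\end{equation}
Here $R_j'$ is $R_j$ dilated by $3/2$ about its centre, and $\delta_j$ is the infimum of $D(\Lambda x)$ over $x\in R_j'$ and diagonal matrices $\Lambda$ with diagonal entries in $[1/2,1]$.
\end{enumerate}
It is \emph{censored} if it is carried by a box $\prod_i[0,c_i]$, gives positive mass to each vertex and to the interior, and satisfies $\rho\{x_i\in(0,t)\cup(c_i-t,c_i)\}=O(t^a)$ for all $i$ and some $a>0$.
\end{definition}

For instance, take a law with a bounded positive density on $\R^d$ and bounded marginal densities. Recording negative values as $0$ and top-coding at $c_i$ gives a censored distribution.

\begin{lemma}\label{l:ex}
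\begin{enumerate}
\item A censored distribution is tame, with $\inf_j\delta_j>0$.
\item Let $X\sim\rho$. Suppose that $(\log X_i)_i$ has a continuous positive density $p(y)=O(e^{-a|y|})$, $a>0$, and that $\log p(y+z)/\log p(y)\to1$ as $|y|\to\infty$, locally uniformly in $z$. Then $\rho$ is tame.
\end{enumerate}
\end{lemma}

The second case contains nondegenerate lognormal laws, products of log-logistic laws with finite means (which have Pareto tails), and finite mixtures of these.

\begin{proof}
Condition (i) is clear in both cases.

1. Split $[0,c_i]$ into its two endpoints and the intervals where the distance to the nearer endpoint lies between $c_i2^{-l-1}$ and $c_i2^{-l}$, $l\ge1$. Take products of these pieces as cells. The mass of a cell is at most the geometric mean of its $d$ marginal masses, so $\sum\rho(A_j)^{1/2}<\infty$. The points $\Lambda x$ in the definition of $\delta_j$ remain in the box. A half-space meeting the box contains a vertex, so $D$ is bounded below there.

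2. Use the cells $A_k=\prod_i[2^{k_i},2^{k_i+1})$, $k\in\mathbf Z^d$, and put $p_k=p(k\log2)$. A closed half-space containing $x$ contains an orthant with apex $x$. So $D(x)$ is at least the minimum of $p$ on $\log x+[-1,1]^d$. Thus $\rho(A_k)\le p_k^{1-o(1)}$ and $\delta_k\ge p_k^{1+o(1)}$. As $p_k$ decays exponentially, \eqref{e:sum} follows.
\end{proof}

\subsection{Main results}

\begin{theorem}[one resource]\label{t:one}
Let $I$ be an inequality index on $\M^1$. Let $\rho\in\M^1$ have at least three points in its support, and assume \Hol. Then, for almost every $\omega$ and almost every $s>0$, the law of $X+s$, where $X\sim\mu_\omega$, is a normal point of $I$.
\end{theorem}

Atoms, gaps and singular parts of $\rho$ are unrestricted. By scale invariance, adding $s$ amounts to a flat tax whose revenue is shared equally.

Put $r_n=n^{-1/2}\log(n+1)$ if $d=4$, and $r_n=n^{-2/d}$ if $d\ge5$.

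\begin{theorem}[several resources]\label{t:three}
Let $I$ be an inequality index on $\M^d$. Assume either that $\rho$ is tame and \Hol\ holds, or that $\rho$ is censored. Then, for almost every $\omega$, with $\mu=\mu_\omega$:
\begin{enumerate}
\item if $d\le3$, then $\mu$ is a normal point of $I$;
\item if $d\ge4$, then $I(\hat\mu_n)-I(\mu)=O_\prob(r_n)$.
\end{enumerate}
\end{theorem}

In the censored case, this applies to every inequality index, however discontinuous. The next result shows that the first conclusion stops at $d=3$ and that the second is optimal up to logarithms.

\begin{theorem}[four resources or more]\label{t:four}
For $d\ge4$ there is an inequality index $I$, which is a $\Wone$-Lipschitz function of $\bar\mu$, with the following property. Let $\rho$ be a nondegenerate lognormal law, or a censored distribution with a positive Lipschitz density on the interior of its box. Let $f_0=1$. For every $\omega$, with $\mu=\mu_\omega$ and with probability tending to $1$,
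\[ I(\hat\mu_n)-I(\mu)\ge
\begin{cases} n^{-1/2}(\log n)^{1/4}&\text{if }d=4,\\ n^{-2/d}(\log n)^{-1/4}&\text{if }d\ge5.\end{cases} \]
\end{theorem}

\section{A quantitative form of the transfer principle}\label{s:comp}

We prove theorems~\ref{t:one} and~\ref{t:three} together. We call their settings the \emph{line case} and the \emph{tame case}; the latter includes censored distributions. Fix an arbitrary $\bar s>0$. For $s\in[0,\bar s]$, let $I_s(\nu)$ be the index of $\nu$ translated by $s$ in the line case, and let $I_s=I$ in the tame case.

\subsection{Cells, weights and admissible measures}

\paragraph{Cells.}
In the tame case, $x_0$, $A_j$, $R_j'$ and $\delta_j$ are given by definition~\ref{d:tame}. For censored $\rho$ we choose them with $\inf\delta_j>0$.

In the line case, a point $x_0$ as in (i) exists. Each shell $S_k$ is a union of at most two disjoint bounded intervals. We take those of positive mass as the cells $A_j$, with $R_j'=A_j$ and $\delta_j=2^{-k-1}$. Since $\rho\{D\le p\}\le2p$, they carry $\rho$ and \eqref{e:sum} holds. In both cases $D\ge\delta_j$ on $R_j'$.

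\paragraph{Exponents.}
Decreasing $\theta$ if needed, assume $\theta\le1-1/q$. For censored $\rho$, where \Hol\ is not assumed, simply set $q=3$, $r=0$, $\theta=2/3$. As $\theta>1/2$, we can choose $\alpha<1/2$ so that $\beta:=1-\alpha<2\alpha\theta$. Then choose $\gamma,b>0$ with
\[ \gamma\beta<1,\qquad 1/\theta<b<2\alpha\gamma. \]

\paragraph{Weights.}
For $t\in(0,1)$, define
\[ \Psi=\sum_j\delta_j^{-\alpha}\1_{A_j},\qquad
\Phi=\sum_k2^{k\beta}\1_{S_k},\qquad
\Phi_t=\min(\Phi,t^{-\gamma\beta}),\qquad
E_t=\bigcup_{\delta_j>t^\gamma}A_j. \]
Where $D>0$ we have $\Phi\ge1$ and $(2D)^{-\beta}\le\Phi\le D^{-\beta}$. So $\Phi_t=\Phi$ on $E_t$. Also $t\Phi_t\to0$ uniformly as $t\to0$.

By \eqref{e:sum}, $\Psi\in\mathrm L^2(\rho)$. Markov's inequality gives $\rho(E_t^c)=o(t^b)$ and $\rho\{D\le2^{-k}\}=O(2^{-2\alpha k})$. Since $\beta<2\alpha\theta$, we get
\begin{equation}\label{e:int}
\sum_k(k+1)2^{k\beta}\rho(S_k)^\theta<\infty,\qquad
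\int(1+|x|)\Phi\dd\rho\le C\sum_k2^{k\beta}\rho(S_k)^{1-1/q}<\infty.
\end{equation}

\paragraph{Admissible measures.}
Call a density $g$ \emph{moderate} if $\frac12\inf f_0\le g\le2(\sup f_0+2\eps)$. The barycentres of the corresponding measures $g\rho$ form a compact subset of the interior of the convex hull of $\operatorname{supp}\rho$. Let $\mathscr Q$ be a compact convex neighbourhood of this subset in that interior. Fix $K$ such that all these measures have mass above $2/K$ and give $w+\Psi$ an integral below $K/2$.

A positive measure $\nu$ carried by $\bigcup A_j$ is \emph{$t$-admissible} if its mass is at least $1/K$, its barycentre is in $\mathscr Q$, and
\[ \int(w+\Psi)\dd\nu\le K,\qquad \nu(E_t^c)\le t^b. \]
For small $t$, every $g\rho$ with $g$ moderate is $t$-admissible. Uniformly in $t$-admissible $\nu$ and in $s\in[0,\bar s]$,
\begin{equation}\label{e:cut}
I_s(\1_{E_t}\nu)=I_s(\nu)+O(t^{b\theta}),\qquad
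I_s(\1_{E_t}\nu+\1_{E_t^c}\rho)=I_s(\nu)+O(t^{b\theta}).
\end{equation}
Indeed, these modifications have total variation $O(t^b)$, and they change first moments by $O(t^{b(1-1/q)})$. Translation by $s$ multiplies $w$ by at most a constant. So \Hol\ applies with a uniform constant. For censored $\rho$ and small $t$, we have $E_t=\bigcup A_j$, and \eqref{e:cut} is trivial. Note that $t^{b\theta}=o(t)$.

\subsection{Convex functions and depth}

Let $\F_j$ be the set of restrictions to $A_j$ of convex functions $R_j'\to[0,1]$. Let $\F$ be the set of functions on $\bigcup A_j$ whose restriction to each $A_j$ lies in $\delta_j^{-\alpha}(\F_j-\F_j)$. For a signed measure $\xi$ on $\bigcup A_j$ that integrates $\Psi$, put
\[ \|\xi\|=\sup_{\varphi\in\F}\int\varphi\dd\xi. \]
The class $\F$ is convex, symmetric and dominated by $\Psi$. It is stable under multiplication by $\1_{E_t}$. Hence
\begin{equation}\label{e:norm}
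\|\1_{E_t}\xi\|\le\|\xi\|,\qquad \|g\rho\|\le\|\Psi\|_{\mathrm L^2(\rho)}\|g\|_{\mathrm L^2(\rho)}.
\end{equation}
A uniformly bounded sequence of convex functions on a box or an interval has a pointwise convergent subsequence: argue on the relative interior of each face. By diagonal extraction and dominated convergence, $\F$ is compact in $\mathrm L^2(\rho)$.

\begin{lemma}\label{l:depth}
Let $\varphi\ge0$ be convex and Lipschitz, and put $N=\int\varphi\,\Phi_t\dd\rho$. Then $\varphi(x)\le2N\,D(x)^{-\alpha}$ whenever $D(x)>t^\gamma$. Consequently $\varphi\le2N\Psi$ on $E_t$, and
\[ \Bigl|\int_{E_t}\varphi\dd\xi\Bigr|\le2N\,\|\1_{E_t}\xi\|. \]
\end{lemma}

\begin{proof}
There is a closed half-space $\Pi\ni x$ on which $\varphi\ge\varphi(x)$. Let $M=\rho(\Pi)$, so that $M\ge D(x)>t^\gamma$. Every point of $\Pi$ has depth at most $M$. Hence $\Phi_t\ge(2M)^{-\beta}$ $\rho$-a.e.\ on $\Pi$, and
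\[ N\ge\varphi(x)M(2M)^{-\beta}\ge\tfrac12\varphi(x)D(x)^\alpha. \]
In particular $0\le\varphi\le2N\delta_j^{-\alpha}$ on $R_j'$ whenever $\delta_j>t^\gamma$. So $\varphi\1_{E_t}\in2N\F$.
\end{proof}

\subsection{One direction dominates all small perturbations}

\begin{proposition}\label{p:comp}
There are a simple function $h$ and a constant $c>0$ such that the following holds for all small $t>0$ and all $s\in[t,\bar s]$. If $\nu,\nu'$ are $t$-admissible and
\[ \bigl\|\1_{E_t}\bigl(\nu'-\nu-t(\Phi+h)\rho\bigr)\bigr\|\le ct, \]
then $I_s(\nu)\le I_{s-t}(\nu')+t$.
\end{proposition}

\begin{proof}
Let $\mathscr C_0$ be the cone of convex Lipschitz functions $\varphi\ge0$ with $\varphi(x_0)=0$. Every convex Lipschitz function is the sum of an affine function and an element of $\mathscr C_0$. So $\mathscr C_0$ suffices to test $\cx$ between measures with the same mass and first moments. For $\varphi\in\mathscr C_0$ we write $N=\int\varphi\,\Phi_t\dd\rho$.

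Put $y=0$ in the line case, and $y=-\kappa(1,\dots,1)$ in the tame case. We will choose $\kappa>0$ small, then $c$ small, then $t$ small.

\paragraph{Construction of $h$.}
We seek a simple $h$ such that, for small $t$,
\begin{equation}\label{e:h}
\int(1,x)(\Phi+h)\dd\rho=(0,y),\qquad
\int\varphi\,(\Phi_t+h)\dd\rho\ge N/2\quad(\varphi\in\mathscr C_0).
\end{equation}
By (i), the convex cone $\{\int(x-x_0)g\dd\rho: g\ge0\text{ simple}\}$ lies in no half-space, so it is all of $\R^d$. Combining functions that represent the basis vectors and their opposites, we can write every $z\in\R^d$ as $\int(x-x_0)g_z\dd\rho$, with $g_z$ simple and $0\le g_z\le C|z|$.

Also by (i), $D$ is bounded away from $0$ on some ball centred at $x_0$. Lemma~\ref{l:depth} gives $\varphi\le CN$ on this ball. Let $B\ni x_0$ be a rational open box of small diameter $\zeta$. Convexity and $\varphi(x_0)=0$ give $\varphi\le C\zeta N$ on $B$. Add to $\1_B/\rho(B)$ a function $g_z$ with $|z|\le\zeta$ which moves the barycentre to $x_0$, and normalize. This yields a simple probability density $\sigma$ with barycentre $x_0$ and $\int\varphi\sigma\dd\rho\le C\zeta N$.

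Now take $z=y-\int(x-x_0)\Phi\dd\rho$ and
\[ h=g_z-\Bigl(\int(\Phi+g_z)\dd\rho\Bigr)\sigma. \]
The equality in \eqref{e:h} holds by construction. The inequality holds once $\zeta$ is small.

\paragraph{Testing against $\mathscr C_0$.}
Put $\nu_0=\1_{E_t}\nu$ and $\nu_1=\1_{E_t}\nu'+\1_{E_t^c}\rho$. By \eqref{e:cut}, it is enough to show that $I_s(\nu_0)\le I_{s-t}(\nu_1)$. For small $t$ we have $t(\Phi_t+h)\le1$. If $c\le1/8$, lemma~\ref{l:depth} and \eqref{e:h} therefore give
\begin{equation}\label{e:gain}
\int\varphi\dd(\nu_1-\nu_0)\ge t\int\varphi\,(\Phi_t+h)\dd\rho-2ctN\ge tN/4
\qquad(\varphi\in\mathscr C_0).
\end{equation}
Next apply lemma~\ref{l:depth} to the functions $1$ and $|x_i|$. Using \eqref{e:int} and $\int_{E_t^c}(1+|x|)\dd\rho=o(t)$, we obtain for small $t$
\begin{equation}\label{e:mom}
\int(1,x)\dd(\nu_1-\nu_0)=t\,(0,y)+O(ct).
\end{equation}
The implied constant does not depend on $c$ or $\kappa$. The lemma also gives $\int\varphi\dd\nu_0\le2KN$. It remains to match masses and first moments, at a cost below the gain in \eqref{e:gain}.

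\paragraph{Tame case.}
Choose $p>0$ and a diagonal matrix $\Lambda$ so that $p\,\Lambda_\sharp\nu_0$ has the same mass and first moments as $\nu_1$. If $c/\kappa$ is small, \eqref{e:mom} shows that $p=1+O(ct)$ and that the diagonal entries of $\Lambda$ lie in $[1-C\kappa t,1]$. Put $\tau=2C\kappa t$. Then $\Lambda=(1-\tau)\mathrm{Id}+\tau\Lambda'$, where $\Lambda'$ has diagonal entries in $[1/2,1]$. By convexity, lemma~\ref{l:depth} and the definition of $\delta_j$,
\[ \varphi(\Lambda x)\le\varphi(x)+2\tau N\Psi(x)\qquad(x\in E_t). \]
Hence $p\int\varphi(\Lambda x)\dd\nu_0\le\int\varphi\dd\nu_0+C\kappa tN$, with $C$ independent of $\kappa$. For small $\kappa$, \eqref{e:gain} gives $p\,\Lambda_\sharp\nu_0\cx\nu_1$. Thus $I(\nu_0)\le I(\nu_1)$.

\paragraph{Line case.}
Let $a_0,a_1$ be the barycentres of $\nu_0,\nu_1$. They differ by $O(ct)$ and lie within $o(1)$ of $\mathscr Q$. On each side of $\mathscr Q$, at a positive distance, fix a bounded interval of positive $\rho$-mass. Using one of the two, we find a density $0\le g\le Cct$ such that $\nu_2=\nu_0+g\rho$ has barycentre $a_1$. The ratio $p$ of the masses of $\nu_1$ and $\nu_2$ is $1+O(ct)$, so $p\int\varphi\dd\nu_2\le\int\varphi\dd\nu_0+CctN$. For small $c$, \eqref{e:gain} gives $p\nu_2\cx\nu_1$.

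Let $Y_i$ follow the normalized measure $\nu_i$. We may take $Y_2$ equal to $Y_0$, except that with probability $\tau=O(ct)$, independently, it is replaced by an independent variable. Conditioning on $Y_0$ gives
\[ (1-\tau)(Y_0-a_0)\cx Y_2-a_1\cx Y_1-a_1. \]
For small $c$ we have $a_1+s-t\le(1-\tau)(a_0+s)$. Dilating a centred variable increases it for $\cx$, so
\[ \frac{Y_0+s}{a_0+s}=1+\frac{Y_0-a_0}{a_0+s}\ \cx\ 1+\frac{Y_1-a_1}{a_1+s-t}=\frac{Y_1+s-t}{a_1+s-t}. \]
Thus $I_s(\nu_0)\le I_{s-t}(\nu_1)$.
\end{proof}

\part{Differentiability and convergence of empirical indexes}

\section{Differentiability at almost every distribution}\label{s:diff}

\subsection{A flow on the infinite torus}

We would like to apply Lebesgue's theorem in the direction $\Phi+h$. In general $\Phi$ is unbounded, so a straight line in this direction leaves the family \eqref{e:f} at once. We therefore move the coordinates $U_k$ modulo $1$. This preserves their law. The price is a jump each time a coordinate wraps around, and \Hol\ makes these jumps summable.

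\begin{proposition}\label{p:flow}
For almost every $\omega$ and $s\in(0,\bar s)$, there are a linear form $\ell$ on simple functions and a constant $C_1$ such that, for every simple $g$ and every $\eta\in\R$,
\[ \limsup_{t\to0^+}\left|\frac{I_{s-\eta t}\bigl((f_\omega+\eta t\,\Phi_{|\eta|t}+tg)\rho\bigr)-I_s(f_\omega\rho)}{t}-\ell(g)\right|\le C_1|\eta|. \]
For $\eta=0$, the term containing $\Phi$ is omitted.
\end{proposition}

\begin{proof}
Let $s$ be uniform on $[0,\bar s)$ and independent of $\omega$. For $v\in\R^m$ write $\langle v\rangle=\sum_{j\le m}v_j\1_{B_j}$. Take $m$ large enough that $h=\langle v_h\rangle$ for some $v_h$. For $z=(t,v)\in\R^{1+m}$, let $T_z$ act on $(\omega,s)$ by
\[ U_k\mapsto U_k+t(k+1)2^{k\beta}/\eps,\qquad V_j\mapsto V_j+2^jv_j/\eps\quad(j\le m),\qquad s\mapsto s-t. \]
The first two are taken modulo $1$ and the last modulo $\bar s$. This is a measure-preserving action of $\R^{1+m}$. Set
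\[ \Gamma(z)=I_{s'}(f_{\omega'}\rho)\quad\text{where }(\omega',s')=T_z(\omega,s),\qquad
J(t)=\sum_k\rho(S_k)^\theta\bigl\lfloor U_k+t(k+1)2^{k\beta}/\eps\bigr\rfloor. \]
By \eqref{e:int}, $J$ is finite. It is nondecreasing, hence differentiable almost everywhere.

\paragraph{$\Gamma$ is differentiable almost everywhere, for every $(\omega,s)$.}
Off a locally finite union of hyperplanes, each $z$ lies in a small open ball $O$ on which neither $s$ nor any $V_j$ wraps around. For censored $\rho$, only finitely many shells have positive mass. In that case we require their coordinates $U_k$ not to wrap around on $O$ either.

Choose $c'>0$ such that $\|\langle v'\rangle\rho\|\le c$ for $|v'|\le c'$. Let $z=(t,v)$ and $z'=z+\tau(1,v_h+v')$ be in $O$, with $\tau>0$ and $|v'|\le c'$. Let $f$ and $s'$ be the density and the translation at $z$, and put
\[ \tilde f=f+\tau(\Phi_\tau+h+\langle v'\rangle). \]
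If $O$ is small enough, $\tilde f$ is moderate, and proposition~\ref{p:comp} gives $\Gamma(z)\le I_{s'-\tau}(\tilde f\rho)+\tau$.

The density at $z'$ coincides with $\tilde f$, except on $E_\tau^c$ and on the shells whose coordinate wraps around between times $t$ and $t+\tau$. By \Hol\ and the subadditivity of $x\mapsto x^\theta$,
\begin{equation}\label{e:wrap}
|I_{s'-\tau}(\tilde f\rho)-\Gamma(z')|\le C\tau^{b\theta}+C\bigl(J(t+\tau)-J(t)\bigr),
\end{equation}
with $C$ independent of $m$. For censored $\rho$, the left side is zero.

Thus $(t,v)\mapsto\Gamma(t,v)+2t+CJ(t)$ is nondecreasing on $O$ along a convex cone with nonempty interior. By (P1) it is differentiable almost everywhere. So is $\Gamma$.

\paragraph{Differentiability at the origin.}
Replacing $(\omega,s)$ by $T_z(\omega,s)$ replaces $\Gamma$ by $\Gamma(z+\cdot)$ and $J$ by $J(t+\cdot)-J(t)$. Let $\mathscr B$ be the set of $(\omega,s)$ for which $\Gamma$ or $J$ is not differentiable at $0$. This set is analytic, hence measurable. We have shown that, for every $(\omega,s)$, the set $\{z:T_z(\omega,s)\in\mathscr B\}$ is Lebesgue-null. Invariance and Fubini's theorem give $\prob(\mathscr B)=0$. We discard these sets for all $m$, together with the event that some coordinate equals $0$.

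\paragraph{Conclusion.}
For $g=\langle v\rangle$, put $\ell(g)=\nabla_v\Gamma(0)\cdot v$. This is the derivative of $t\mapsto I_s((f_\omega+tg)\rho)$ at $0$, so it depends only on $g$. As in \eqref{e:wrap}, the first term of the numerator in the statement differs from $\Gamma(\eta t,tv)$ by at most $o(t)+C|J(\eta t)|$. Since $J(0)=0$, the claim holds with $C_1=|\partial_t\Gamma(0)|+CJ'(0)$, which does not depend on $m$.
\end{proof}

\subsection{First-order expansion}

Fix $(\omega,s)$ as in proposition~\ref{p:flow}, and write $f=f_\omega$. The next statement allows measures that are singular with respect to $\rho$.

\begin{proposition}\label{p:exp}
There are a constant $C_2$ and a function $u\in C_2\F$, equal $\rho$-a.e.\ to a convex function, with the following property. Let $g$ be simple and $\eta>0$. For all small $t>0$, every $\eta t$-admissible measure $\nu$ with $\|\nu-f\rho-tg\rho\|\le c\eta t$ satisfies
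\begin{equation}\label{e:exp}
\Bigl|I_s(\nu)-I_s(f\rho)-\int u\dd(\nu-f\rho)\Bigr|\le C_2\,\eta t.
\end{equation}
\end{proposition}

\begin{proof}
Put $\tau=\eta t$ and $\nu^\pm=(f+tg\pm\tau(\Phi_\tau+h))\rho$. For small $t$, proposition~\ref{p:comp} applies to $(\nu^-,\nu)$ and to $(\nu,\nu^+)$. It gives
\[ I_{s+\tau}(\nu^-)-\tau\le I_s(\nu)\le I_{s-\tau}(\nu^+)+\tau. \]
Apply proposition~\ref{p:flow} to $g\pm\eta h$ and $\pm\eta$. With $C_3=2+C_1+|\ell(h)|$, we get for small $t$
\begin{equation}\label{e:pre}
|I_s(\nu)-I_s(f\rho)-t\ell(g)|\le C_3\,\eta t.
\end{equation}

\paragraph{Representation of $\ell$.}
Use \eqref{e:pre} with $g=0$ and $\nu=(f+tg')\rho$, where $g'$ is simple and $\eta>\|g'\rho\|/c$. Letting $t\to0$ gives $|\ell(g')|\le(C_3/c)\|g'\rho\|$. By \eqref{e:norm}, $\ell$ is represented by some $u\in\mathrm L^2(\rho)$, and the same bound holds for all $g'\in\mathrm L^2(\rho)$. Since $\F$ is convex and compact in $\mathrm L^2(\rho)$, the separation theorem shows that $u$ has a version in $(C_3/c)\F$. For this version, and $\nu$, $g$ as in the statement,
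\[ \Bigl|\int u\dd(\nu-f\rho)-t\ell(g)\Bigr|\le\frac{C_3}{c}\,\|\nu-f\rho-tg\rho\|\le C_3\,\eta t. \]
With \eqref{e:pre}, this proves \eqref{e:exp}.

\paragraph{Convexity of $u$.}
Let $g'$ be bounded, with $\int\varphi g'\dd\rho\ge0$ for every convex Lipschitz $\varphi$. For small $t$ we have $f\rho\cx(f+tg')\rho$. Approximate $g'$ by a simple $g$ in \eqref{e:exp}, and let $\eta\to0$. This yields $\int ug'\dd\rho\ge0$. By the Hahn--Banach theorem, $u$ is an $\mathrm L^1(\rho)$ limit of convex Lipschitz functions. The pointwise upper limit of an a.e.\ convergent subsequence is convex and equals $u$ a.e. It is finite at some interior points of its domain, near $x_0$, so it never takes the value $-\infty$.
\end{proof}

\section{Application to sampling}\label{s:samp}

We now prove theorems~\ref{t:one} and~\ref{t:three}. Keep $(\omega,s)$ and $f$ as above, and write $f\rho=Z\mu$ with $\mu=\mu_\omega$.

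\subsection{Samples are admissible}

Let $\tau_n\to0$ be deterministic and positive. Then $Z\hat\mu_n$ and $Z\hat\mu_n^*$ are $\tau_n$-admissible with probability tending to $1$. Indeed, the conditions on the barycentre and on $w+\Psi$ follow from the weak law of large numbers, for the sample and for the bootstrap. The last condition follows from Markov's inequality, since the expected mass of $E_{\tau_n}^c$ is $Z\mu(E_{\tau_n}^c)=o(\tau_n^b)$.

\subsection{At most three resources}

In the tame case, map $R_j$ affinely onto a unit cube of dimension at most $d$. The elements of $\F_j$ become Lipschitz, with a constant depending only on $d$. In the line case, they are differences of two uniformly bounded monotone functions. By (P2), for every probability $\pi$ on $A_j$, the covering numbers satisfy
\begin{equation}\label{e:ent}
\log\mathcal N\bigl(\zeta,\F_j-\F_j,\mathrm L^2(\pi)\bigr)\le C\zeta^{-\max(1,d/2)},
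\end{equation}
with $C$ independent of $j$ and $\pi$. These classes have countable subclasses that are sequentially dense for pointwise convergence, so the suprema below are measurable.

Let $d\le3$. The exponent in \eqref{e:ent} is less than $2$. By (P3), the class $\F\1_{A_j}$ is $\mu$-Donsker, and the expected supremum of its empirical process is at most $C\delta_j^{-\alpha}\mu(A_j)^{1/2}$. These bounds are summable by \eqref{e:sum}. By (P4), $\F$ is $\mu$-Donsker.

By (P5), \eqref{e:norm} and the density of simple functions, the limiting Gaussian process lies almost surely in the $\|\cdot\|$-closure of $\{g\rho:g\text{ simple}\}$. Fix $\eta>0$. Weak convergence then gives a finite set $\mathscr G$ of simple functions such that, for large $n$, with probability at least $1-\eta$,
\[ \min_{g\in\mathscr G}\|Z\sqrt n\,(\hat\mu_n-\mu)-g\rho\|\le c\eta/2. \]
By (P5), the same holds for $Z\sqrt n\,(\hat\mu_n^*-\hat\mu_n)$. Hence, with probability at least $1-2\eta$, the measure $Z\sqrt n\,(\hat\mu_n^*-\mu)$ is within $c\eta$ of some $g\rho$ with $g\in\mathscr G+\mathscr G$.

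Apply proposition~\ref{p:exp} with $t=n^{-1/2}$ to these finitely many $g$. For $\nu_n=\hat\mu_n$ and for $\nu_n=\hat\mu_n^*$, we obtain
\[ \limsup_n\prob\Bigl(\sqrt n\,\Bigl|I_s(\nu_n)-I_s(\mu)-\int Zu\dd(\nu_n-\mu)\Bigr|>C_2\eta\Bigr)\le2\eta. \]
As $\eta$ is arbitrary, this is the expansion required of a normal point. The influence function is $Zu$ in the tame case and $Zu(\cdot-s)$ in the line case. Since $\bar s$ is arbitrary, theorem~\ref{t:one} and the first part of theorem~\ref{t:three} follow.\qed

\subsection{Four resources or more}

Let $d\ge4$, and let $n_j$ be the number of observations in $A_j$. Symmetrization, \eqref{e:ent} and (P6) give
\[ \Exp\sup_{\varphi\in\F_j-\F_j}\int_{A_j}\varphi\dd(\hat\mu_n-\mu)\le\frac Cn\,\Exp[n_jr_{n_j}]\le C\mu(A_j)^{1/2}r_n, \]
because $\sqrt k\,r_k$ is nondecreasing (set $r_0=0$). By \eqref{e:sum}, $\Exp\|\hat\mu_n-\mu\|\le Cr_n$. Apply proposition~\ref{p:exp} with $g=0$, $\eta=1$ and $t=Mr_n$, and recall that $u\in C_2\F$. We get $|I(\hat\mu_n)-I(\mu)|\le CMr_n$ with probability at least $1-C/M-o(1)$. This proves the second part of theorem~\ref{t:three}.\qed

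\section{Weaker assumptions}\label{s:weak}

\subsection{Exceptional points and the exponent $1/2$}

\begin{counterex}
The words ``almost every'' cannot be removed. Let the empirical Gini index have a nondegenerate normal limit at $\mu_0$, and put $I=\max(G,G(\mu_0))$. The limit law of $\sqrt n\,(I(\hat\mu_n)-I(\mu_0))$ is that of the positive part of a normal variable.
\end{counterex}

\begin{counterex}
The exponent $1/2$ cannot be lowered. Let $I(\mu)=\int x^2\dd\bar\mu$, and let $\rho$ be a Pareto law with tail index $a\in(2,4)$. The inequality in \Hol\ holds with $\theta=1-2/q$ for every $q\in(2,a)$, and these exponents cover $(0,1/2)$ as $a$ varies. After any reweighting \eqref{e:f} and any translation, $X$ has finite variance and $X^2$ has infinite variance. So $\sqrt n\,(I(\hat\mu_n)-I(\mu))$ is not tight.
\end{counterex}

\subsection{Failure of the central limit theorem with four resources}

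\begin{proof}[Proof of theorem~\ref{t:four}]
We build an index that detects the small-scale irregularity of a sample.

\paragraph{The index.}
Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$. Scale it so that $\psi$ and its derivative tensors of order at most $3$ have Euclidean norm at most $1$. For a dyadic cube $Q=x_Q+2^{-j}[0,1]^d\subseteq[0,1]^d$, said to be of level $j$, put $\psi_Q(x)=4^{-j}\psi(2^j(x-x_Q))$.

Let $\mathscr H_k$ be the set of finite sums $\varphi=\sum c_Q\psi_Q$, over cubes of level at least $k$, with $|c_Q|\le1$ and $|\nabla^2\varphi|\le1$ everywhere. These functions are uniformly bounded and uniformly Lipschitz. The map $P_k(\xi)=\sup_{\varphi\in\mathscr H_k}\int\varphi\dd\xi$ is a seminorm. Let $\chi$ be a positive multiple of $\sqrt{1+|x|^2}$ with $\nabla^2\chi\ge\mathrm{Id}$ on $[0,1]^d$. With $k_l=l^{10}$, define
\[ \mathscr J(\nu)=\sum_{l\ge1}l^{-2}\Bigl(\int\chi\dd\nu+P_{k_l}(\nu)\Bigr),\qquad I(\mu)=\mathscr J(\bar\mu). \]
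Each $\chi+\varphi$ is convex, so $I$ is an inequality index. Also $\mathscr J$ is $\Wone$-Lipschitz.

\paragraph{Reduction to one term.}
Let $\mu=\mu_\omega$ and $\nu=\bar\mu$. Let $\hat\nu_n$ be the empirical measure of the sample divided by the true means. The sample means are $\sqrt n$-consistent, so $I(\hat\mu_n)=\mathscr J(\hat\nu_n)+O_\prob(n^{-1/2})$.

Choose a deterministic $l=l(n)$, and put $k=k_l$. For each $l'\ne l$, bound $P_{k_{l'}}(\hat\nu_n)$ from below by testing against a function that is optimal for $\nu$ up to $1/n$. The resulting linear statistic has variance $O(1/n)$. For the remaining term, use the triangle inequality for $P_k$. By the Efron--Stein inequality, $P_k(\hat\nu_n-\nu)$ also has variance $O(1/n)$. Therefore
\begin{equation}\label{e:red}
I(\hat\mu_n)-I(\mu)\ge l^{-2}\bigl(\Exp P_k(\hat\nu_n-\nu)-2P_k(\nu)\bigr)-O_\prob(n^{-1/2}).
\end{equation}

\paragraph{The population term.}
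On $(0,1)^d$, the measure $\nu$ has a bounded positive density $p$. It is the product of a Lipschitz function and a rescaling of $f_\omega$.

Fix a level $j$. Removing the shells and boxes of index above $j$ from \eqref{e:f} changes $p$ by $O(2^{-j/2})$ in $\mathrm L^1$, because $\rho$ is tame. The remaining terms are built from $O(j)$ convex sets. Their boundaries meet cubes of level $j$ of total volume $O(j2^{-j})$. On every other cube of this level, the truncated density oscillates by $O(2^{-j})$. As $\int\psi=0$, the sum of $|\int\psi_Q\dd\nu|$ over level $j$ is $O(2^{-5j/2})$. Hence
\begin{equation}\label{e:pop}
P_k(\nu)=O(2^{-5k/2}).
\end{equation}

\paragraph{Fluctuations at one level.}
Put $Z_Q=\int\psi_Q\dd(\hat\nu_n-\nu)$ and $j_n=\lfloor d^{-1}\log_2n\rfloor$. For $Q$ of level $j$, the function $4^j\psi_Q$ is bounded by $1$ and supported on a set of $\nu$-mass $O(2^{-jd})$. By periodic averaging, the sum over $Q$ of the second moments of these functions tends to $\int\psi^2\cdot\int p>0$. So, for large $j$, a fixed proportion of them have variance at least a constant times $2^{-jd}$.

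If $j\le j_n$, the corresponding centred sum $Y$ over $n$ observations has $\Exp Y^4\le C(n2^{-jd})^2$. Use $\Exp|Y|\ge(\Exp Y^2)^{3/2}(\Exp Y^4)^{-1/2}$. For some $c_0>0$ and all large $j\le j_n$, summing over level $j$ gives
\begin{equation}\label{e:lev}
\sum_Q\Exp|Z_Q|\ge c_0\,2^{j(d/2-2)}n^{-1/2},\qquad \sum_Q\Exp Z_Q^2\le 2^{-4j}/n.
\end{equation}

Choose $l$ so that $k/j_n\to9/10$. Then $l^{-2}$ is of order $(\log n)^{-1/5}$, and $P_k(\nu)=o(n^{-2/d})$ by \eqref{e:pop}.

\paragraph{Case $d\ge5$.}
The function $\sum\operatorname{sign}(Z_Q)\psi_Q$, summed over level $j_n$, belongs to $\mathscr H_k$. By \eqref{e:lev}, $\Exp P_k(\hat\nu_n-\nu)$ is at least a constant times $n^{-2/d}$. We conclude by \eqref{e:red}.

\paragraph{Case $d=4$.}
All $M=j_n-k+1$ levels now contribute equally. We add them with a stopping rule, following an idea of \cite{AKT}. Let $0<\eta\le1/8$, $\sigma=\eta/\sqrt M$ and $\varphi_{k-1}=0$. For $j=k,\dots,j_n$, call a cube of level $j$ \emph{good} if $|\nabla^2\varphi_{j-1}|\le1/2$ on it, and set
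\[ \varphi_j=\varphi_{j-1}+\sigma\sum_{Q\text{ good}}\operatorname{sign}(Z_Q)\,\psi_Q. \]
By induction, $\varphi_j\in\mathscr H_k$.

The third derivative of $\varphi_{j-1}$ is bounded by $\sigma2^j$. So its Hessian oscillates by at most $2\sigma$ on a cube of level $j$. Since $\int\nabla^2\psi_Q=0$,
\[ \int|\nabla^2\varphi_j|^2\le\int|\nabla^2\varphi_{j-1}|^2+5\sigma^2,
\qquad\text{whence}\qquad \int|\nabla^2\varphi_j|^2\le5\eta^2. \]
On a cube that is not good, $|\nabla^2\varphi_{j-1}|\ge1/4$ throughout. There are thus at most $80\eta^22^{4j}$ such cubes. By Cauchy--Schwarz and \eqref{e:lev}, the expected sum of $|Z_Q|$ over them is at most $9\eta n^{-1/2}$. Taking $\eta\le c_0/18$, we obtain
\[ \Exp P_k(\hat\nu_n-\nu)\ge\sigma M\,\frac{c_0}{2\sqrt n}=\frac{\eta c_0}{2}\sqrt{\frac Mn}. \]
Here $M$ is of order $\log n$. The main term of \eqref{e:red} is therefore at least a constant times $n^{-1/2}(\log n)^{3/10}$, which proves the claim.
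\end{proof}

\appendix
\part*{Appendices}

\section{Prerequisites}\label{a:pre}

Function classes below are assumed pointwise measurable. We write $\|\mathbb G_n\|_{\mathscr A}=\sup_{\varphi\in\mathscr A}\sqrt n\,|\int\varphi\dd(\hat\mu_n-\mu)|$.

\begin{itemize}
\item[(P1)] A real function on an open box of $\R^m$ that is nondecreasing in each variable is Fr\'echet differentiable almost everywhere \cite{CC}. By a linear change of variables, the same holds for a function that is locally nondecreasing along a convex cone with nonempty interior.

\item[(P2)] Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^d$ have $\zeta$-entropy $O(\zeta^{-d/2})$ for the uniform norm (Bronshtein; \cite[corollary~2.7.10]{VW}). Monotone functions $\R\to[0,1]$ have $\zeta$-entropy $O(1/\zeta)$ in $\mathrm L^2(\pi)$, uniformly over probabilities $\pi$ \cite[theorem~2.7.5]{VW}.

\item[(P3)] Let $\mathscr A$ have an envelope $F\in\mathrm L^2(\mu)$, and suppose that
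\[ \mathcal E=\int_0^1\sup_\pi\sqrt{1+\log\mathcal N\bigl(\zeta\|F\|_{\mathrm L^2(\pi)},\mathscr A,\mathrm L^2(\pi)\bigr)}\dd\zeta<\infty, \]
the supremum being over finitely supported probabilities with $\|F\|_{\mathrm L^2(\pi)}>0$. Then $\mathscr A$ is $\mu$-Donsker and $\Exp\|\mathbb G_n\|_{\mathscr A}\le C\mathcal E\|F\|_{\mathrm L^2(\mu)}$ \cite[theorems~2.5.2 and~2.14.1]{VW}.

\item[(P4)] Let $\mathscr A$ have an integrable envelope, and let $(A_j)$ be a measurable partition. If each $\mathscr A\1_{A_j}$ is Donsker and $\sum_j\sup_n\Exp\|\mathbb G_n\|_{\mathscr A\1_{A_j}}<\infty$, then $\mathscr A$ is Donsker \cite[theorem~2.10.24]{VW}.

\item[(P5)] For a Donsker class with finite envelope, the bootstrap empirical process converges conditionally, in probability, to the same Gaussian limit as the empirical process (Gin\'e--Zinn; \cite[theorem~3.6.1]{VW}). This limit is supported by the closure of its Cameron--Martin space \cite[theorem~3.6.1]{Bog}. The elements of that space have the form $\varphi\mapsto\int\varphi g\dd\mu$ with $g\in\mathrm L^2(\mu)$.

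\item[(P6)] Let $\mathscr A\ni0$ be a class bounded by $1$, let $\pi$ be the uniform measure on $x_1,\dots,x_k$, and let $e_i$ be independent uniform signs. Dudley's chaining bound, stopped at scale $\delta$, reads
\[ \Exp\sup_{\varphi\in\mathscr A}\Bigl|\sum_{i\le k}e_i\varphi(x_i)\Bigr|\le C\inf_{0<\delta\le1}\Bigl(k\delta+\sqrt k\int_\delta^1\sqrt{\log\mathcal N(\zeta,\mathscr A,\mathrm L^2(\pi))}\dd\zeta\Bigr). \]
Under \eqref{e:ent} with $d\ge4$, the choice $\delta=k^{-2/d}$ gives $O(kr_k)$.
\end{itemize}

\section{Motivation and earlier work}\label{a:mot}

Asymptotic normality of the Gini index goes back to \cite{Hoe}, and that of the Lorenz process to \cite{Gol}. Families given by a formula, such as the generalized Gini indexes \cite{BD}, are treated by computing a derivative. Beare and Kaji \cite{BK} give exact conditions for convergence of the Lorenz process. For the uniform norm, these are a finite variance and a continuous quantile function. To pass from that process to an index, one must still know that the index is differentiable. For law-invariant coherent risk measures, \cite{KSZ} obtain a directional derivative from convexity, through the Kusuoka representation.

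Those results apply at specified distributions, and ours do not replace them, since we do not identify the exceptional set. In exchange, we need no formula, convexity or smoothness of the index, and we cover up to three resources. We know of no earlier central limit theorem derived from the transfer principle in this generality. Theorem~\ref{t:four} concerns the empirical index only, and says nothing about other estimators.

Functions on a separable Banach space that are monotone for a cone with nonempty interior are differentiable almost everywhere \cite{BBL,Dud}. For censored distributions, proposition~\ref{p:comp} plays the role of this interior condition, and our argument is close to theirs. Without an interior point, such results fail in general \cite{BBL}. The flow of section~\ref{s:diff} is what lets us handle unbounded tails.

The half-space argument of lemma~\ref{l:depth} also underlies Jensen's inequality for medians \cite{Mer}. The weight $D^{-\beta}$ imitates the classical weighted empirical processes on the line. The threshold between three and four dimensions comes from Bronshtein's entropy bound, as it does for empirical optimal transport \cite{HKMS}.

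Finally, Machina \cite{Mac} assumed that a preference functional is differentiable, and characterized risk aversion by the concavity of its local utility. Proposition~\ref{p:exp} gives the counterpart for inequality indexes. Under our hypotheses, and almost everywhere, the existence of the local utility $-u$ is itself a consequence of the transfer principle.

\end{document}
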